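# ONLY QUANTILES ARE CHEAP: THE PRICE OF DISCARDING REWARD MAGNITUDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank objectives let a bandit learner ignore the numerical reward scale without singling out a quantile. We ask whether any objective with both properties can be learned at the usual square-root rate. We consider all objectives that are Lipschitz in the arm distributions, monotone, and responsive to perturbations, and whose optimal arms are unchanged by a common increasing transformation of the rewards. With three or more arms, the minimax regret is $\Theta(\sqrt T)$ if the objective selects the arm with the largest quantile at fixed levels, and $\Theta(T^{2/3})$ in every other case. The proof has two parts. First, even without scale invariance, the rate is determined by whether worsening its rivals can dethrone an optimal arm. Second, a quantitative Arrow-type theorem shows that, under scale invariance, the size of this effect is comparable to the distance from a quantile rule. Hence $T^{2/3}$ regret is unavoidable for weighted and nonlinear rank scores, for the probability of being best, and for every Condorcet-consistent objective in the class.

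## 1 INTRODUCTION

When rewards are heavy-tailed, their order can be more reliable than their magnitude. Anonymous (2027) builds on this by scoring each arm with its probability of beating a uniformly chosen arm. The score is unchanged by a common increasing transformation of the rewards. A quantile comparison has the same invariance, but it commits to a single level, whereas the population-relative score uses the whole distribution. The accompanying algorithm, RANK-UCB1, has uniform regret $\widetilde O(T^{7/9})$ and spends $T^{2/3}$ pulls learning the reference population.

An instance of a type used by Xu et al. (2019) explains why such pulls are needed. Arm 1 always pays 2. Arm 2 pays 1 or 3 with equal probability. Arm 3 usually pays 0, but pays 1.5 with probability $u$ and 2.5 with probability $v$. After adding a little noise to remove ties, the first two scores differ by $(u-v)/6$. The contest between two good arms can therefore be settled only by pulling a bad one. One might hope to avoid this by weighting the reference differently, transforming the ranks, or using a better tournament rule. We ask about all such repairs at once: *which objectives that discard reward magnitude can be learned with square-root regret?*

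Under three regularity conditions, and with at least three arms, the answer is quantile objectives and nothing else (Corollary 6.3). Every other objective has minimax regret $\Theta(T^{2/3})$. We assume no formula for the score, no differentiability, no symmetry among arms, and no underlying pairwise preference.

The statistical difficulty is that an abstract objective supplies no explicit hard instance. We instead worsen a losing arm in steps too small for a low-regret policy to detect, and restore the winner's lead after each step. If regret is $o(T^{2/3})$, the total restoration vanishes, so the losing arm cannot affect the winner. The structural argument then concentrates a third arm near a single reward value and uses it to measure the other two. This forces a quantile comparison. Both arguments are quantitative and hold at every horizon.

## 2 RELATED WORK

Square-root regret, up to logarithms, is known when each arm is scored by a Lipschitz functional of its own CDF (Kock et al., 2022). Optimistic algorithms for quantiles were developed by Szörényi et al. (2015). For the Borda score with categorical rewards, Xu et al. (2019) prove a lower bound of order $\Delta_{\min}^{-2}\log T$ on a three-arm instance, and Saha et al. (2021) obtain the rate $T^{2/3}$ with adversarial dueling feedback. That rate is therefore expected for the Borda score itself. Our contribution is to classify all objectives in a class containing these rank and quantile criteria.

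The separation between $\sqrt T$ and $T^{2/3}$ is familiar from finite and linear partial monitoring, where it reflects whether competing actions can be compared without playing a costly third action (Bartók et al., 2014; Kirschner et al., 2020). We borrow this intuition. Those classifications require losses that are linear in the unknown parameter, while our objectives are nonlinear and possibly nonsmooth functions of $K$ unknown distributions.

The link between ordinal invariance and quantiles comes from positional dictatorship theorems (Gevers, 1979; Roberts, 1980) and axiomatizations of quantiles (Chambers, 2007; Rostek, 2010; Fadina et al., 2023). Fey & Clarke (2012) apply an Arrow-type theorem to rank-based multiple comparisons. These works take a transitive preference, a numerical representation, or an independence axiom as given. Here independence is derived from a regret bound. The condition we derive is an approximate form of the monotonicity of Muller & Satterthwaite (1977). Our use of a third arm follows the pattern of Arrow (1950), and the stability statement is in the spirit of Mossel (2012).

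## 3 SETUP AND OBJECTIVES

Let $\mathcal C$ be the set of continuous CDFs on $\mathbb R$, with no moment restrictions. An instance is $F=(F_1,\dots,F_K)\in\mathcal C^K$, where $K\ge2$, and
$$d(F,H)=\max_j\|F_j-H_j\|_\infty .$$
Replacing $F_j$ by a pointwise smaller CDF *improves* arm $j$, and replacing it by a pointwise larger CDF *worsens* it. Both terms allow equality. We write $U_y$ for the uniform CDF on $[y,y+1]$.

**Scores and regret.** An objective assigns a real score $\mu_i(F)$ to each arm, possibly depending on all $K$ distributions. The lead and gap of arm $i$ are
$$\lambda_i=\mu_i-\max_{j\ne i}\mu_j,\qquad \Delta_i=\max\{-\lambda_i,0\}.$$
Arm $i$ is optimal when $\lambda_i\ge0$. A policy knows the objective and the horizon $T$, and each pull reveals one independent reward from the chosen arm. With pull counts $N_i(T)$, the minimax regret is
$$\mathcal R_T=\inf_{\text{policies}}\ \sup_{F\in\mathcal C^K}\ \sum_i\Delta_i(F)\,\mathbb E_FN_i(T).$$
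Our lower bounds remain valid if distributions with atoms are added to the model.

**Admissible objectives.** An objective is *admissible*, with constant $c\in(0,1]$, if the following hold for every arm $i$.

- **(A1) Stability.** $|\lambda_i(F)-\lambda_i(H)|\le d(F,H)$ for all $F,H$.
- **(A2) Monotonicity.** If arm $i$ is optimal and it alone is improved, it remains optimal.
- **(A3) Responsiveness.** For every $F$ and $r\in(0,1]$, some $H$ with $d(F,H)\le r$ satisfies $\lambda_i(H)\ge\min\{\lambda_i(F),0\}+cr$.

Any Lipschitz score satisfies (A1) after rescaling. Condition (A3) says that deficits can be reduced, and ties broken, at a linear rate. It places no restriction on the perturbation that does so.

**Ordinal objectives.** An objective is *ordinal* if $F$ and $(F_1\circ h,\dots,F_K\circ h)$ have the same optimal arms for every increasing bijection $h$ of $\mathbb R$.

## 4 ORDINAL OBJECTIVES IN PRACTICE

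### 4.1 Population-relative and tournament scores

Let $X_j\sim F_j$ be independent and put $p_{ij}=\mathbb P(X_i>X_j)$. Three natural families are
$$\mu_i=\mathbb E\,\phi\Big(\sum_jw_jF_j(X_i)\Big),\qquad \mu_i=\mathbb P\big(X_i=\max_jX_j\big),\qquad \mu_i=\min_{j\ne i}p_{ij}.\tag{1}$$
In the first, the weights are positive and sum to one, and $\phi\in C^1[0,1]$ has positive derivative. Uniform weights and $\phi(u)=u$ give the score of Anonymous (2027). All three families are ordinal, and they are admissible after rescaling (Appendix B.1).

### 4.2 Quantile objectives

For levels $\tau\in(0,1)^K$, define
$$Q_\tau(F)=\big\{i:\ \text{some }x\text{ satisfies }F_i(x)\le\tau_i\text{ and }F_j(x)\ge\tau_j\text{ for all }j\ne i\big\}.$$
This set contains any arm maximizing $\min\{x:F_i(x)=\tau_i\}$, so it is nonempty. When quantiles are unique, it equals $\arg\max_iF_i^{-1}(\tau_i)$.

A *quantile objective* is one whose set of optimal arms is $Q_\tau(F)$ for a fixed $\tau$ and all $F$. If it treats the arms symmetrically, the levels coincide. Admissible quantile objectives exist for every $\tau$ (Appendix B.2). We measure the distance of a general objective from this class by
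$$\ell(\tau)=\sup\{\Delta_i(F):F\in\mathcal C^K,\ i\in Q_\tau(F)\},\qquad \delta=\inf_\tau\ell(\tau).$$
Thus $\delta$ is the worst-case loss per round from substituting the best quantile rule for the objective.

### 4.3 Spoilers

In the introductory example, suppose that $u<v$, so arm 2 is optimal. Moving enough of arm 3's mass from 2.5 down to 1.5 makes arm 1 optimal instead. Arm 2 loses its position because a rival became worse. The *spoiler index* records the largest such effect:
$$\beta=\sup\big\{\Delta_i(F'):\ i\text{ is optimal at }F,\ F'_i=F_i,\ F'_j\ge F_j\text{ for all }j\ne i\big\}.$$

## 5 ALGORITHM: CDF-UCB

When $\beta=0$, an arm that wins against optimistic versions of its rivals also wins against the true rivals. This suggests applying optimism to entire distributions.

Let $\widehat F_{j,n}\in\mathcal C$ be a piecewise linear interpolation of the empirical CDF of arm $j$'s first $n$ rewards, within $1/n$ of that empirical CDF. Following the horizon-dependent bonus of Audibert & Bubeck (2009), set
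$$b_n=\frac1n+\sqrt{\frac{\log(KT/n)}{2n}}.$$

**Algorithm 1** CDF-UCB

Pull each arm once. In every later round:

1. Let $n_j$ be the largest power of two not exceeding the pull count of arm $j$.
2. For positive integers $M$, form the instance $\overline F^M$ with $\overline F^M_j=\max\{\widehat F_{j,n_j}-b_{n_j},\,U_M\}$.
3. Pull the lowest-numbered arm that is optimal at $\overline F^M$ for infinitely many $M$.

For an ordinal objective, every $M$ above all observed rewards gives the same optimal arms. Step 3 then needs one evaluation of the objective.

## 6 ANALYSIS OF ORDINAL OBJECTIVES

We first relate regret to spoilers, and then relate spoilers to quantiles. The proofs are in Appendix A.

### 6.1 Spoilers determine the rate

**Theorem 6.1 (Regret dichotomy).** *There is an absolute constant $C$ such that every admissible objective and every $T\ge K$ satisfy*
$$\Big(\frac{c^2\beta}{54K}\Big)^{4/3}T^{2/3}-1\ \le\ \mathcal R_T\ \le\ \min\Big\{\beta T+C\sqrt{KT\log K},\ \ C(K\log K)^{1/3}T^{2/3}\Big\}.$$
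*CDF-UCB attains the first upper bound, and explore-then-commit attains the second.*

Ordinal invariance is not required here. Whenever any policy achieves $o(T^{2/3})$ worst-case regret for an admissible objective, CDF-UCB achieves $O(\sqrt T)$.

### 6.2 Only quantile objectives avoid spoilers

**Theorem 6.2 (Quantitative Arrow-type theorem).** *For $K\ge3$, every admissible ordinal objective satisfies*
$$\frac c2\,\beta\ \le\ \delta\ \le\ \frac{20}{c^3}\,\beta .$$
*Moreover, $\beta=0$ if and only if the objective is a quantile objective.*

A small spoiler index makes pairwise comparisons approximately transitive. By invariance, the comparison between arm $i$ and an arm concentrated near $x$ essentially depends only on $F_i(x)$. The level at which they tie is $\tau_i$, and transitivity extends these comparisons to arbitrary pairs of distributions.

### 6.3 The classification

**Corollary 6.3 (Only quantiles are cheap).** *Fix $K\ge3$ and an admissible ordinal objective. As $T\to\infty$,*
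$$\mathcal R_T=\begin{cases}\Theta(\sqrt T)&\text{for a quantile objective},\\ \Theta(T^{2/3})&\text{otherwise},\end{cases}$$
*with constants depending on $K$ and the objective. At every horizon $T\ge K$,*
$$\mathcal R_T\ge\Big(\frac{c^5\delta}{1080K}\Big)^{4/3}T^{2/3}-1.\tag{2}$$

The finite-horizon bound also covers objectives tuned to $T$. For fixed $K$ and $c$, regret $O(\sqrt T)$ forces $\delta=O(T^{-1/8})$.

Two common requirements each exclude quantile objectives. Call an objective *strictly monotone* if, among instances with strictly increasing CDFs, every nontrivial improvement of an optimal arm makes it uniquely optimal. Call it *Condorcet-consistent* if arm $i$ is optimal whenever $p_{ij}>1/2$ for all $j\ne i$.

**Corollary 6.4 (The cost of using the whole distribution).** *For $K\ge3$, every admissible ordinal objective that is strictly monotone or Condorcet-consistent has $\mathcal R_T=\Theta(T^{2/3})$. This includes all three families in (1).*

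### 6.4 Scope of the assumptions

**Proposition 6.5 (Three ways to recover the square-root rate).**

*(a) For $K=2$, every admissible objective has $\beta=0$.*

*(b) For a fixed external reference $P\in\mathcal C$, the objective $\mu_i=\frac12\mathbb E P(X_i)$ is admissible and has $\beta=0$.*

*(c) For every $K$, some ordinal, Condorcet-consistent objective satisfies (A1) and (A2) and has $\mathcal R_T=O(\sqrt{KT\log T})$.*

Part (a) gives up the third arm, and part (b) gives up ordinal invariance. Part (c) gives up responsiveness by declaring the whole top cycle optimal, a target studied with dueling feedback by Ramamohan et al. (2016).

## 7 DISCUSSION AND CONCLUSION

Population-relative feedback is attractive because it discards the reward scale while responding to the whole distribution. Among admissible objectives with at least three arms, these two properties together force $T^{2/3}$ minimax regret.

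This distinguishes two extensions proposed by Anonymous (2027). A fixed external reference restores square-root regret, because it supplies a scale on which each arm can be evaluated separately. Reweighting the arms in the reference with fixed positive weights never does.

The classification is exact in the exponent of $T$. We do not claim that the dependence on $K$, $c$ or $\delta$ in (2) is optimal. Classifying objectives that are nonmonotone, or that allow ties on open sets, remains open.

## REFERENCES

Anonymous. Learning from ill-behaved rewards via population-relative feedback. Submission to ICLR, 2027.

Kenneth J. Arrow. A difficulty in the concept of social welfare. *Journal of Political Economy*, 58, 1950.

Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Gábor Bartók, Dean P. Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

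Christopher P. Chambers. Ordinal aggregation and quantiles. *Journal of Economic Theory*, 137, 2007.

Tolulope Fadina, Peng Liu, and Ruodu Wang. One axiom to rule them all: A minimalist axiomatization of quantiles. *SIAM Journal on Financial Mathematics*, 14, 2023.

Mark Fey and Kevin A. Clarke. Consistency of choice in nonparametric multiple comparisons. *Journal of Nonparametric Statistics*, 24, 2012.

Aurélien Garivier, Pierre Ménard, and Gilles Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

Louis Gevers. On interpersonal comparability and social welfare orderings. *Econometrica*, 47, 1979.

Johannes Kirschner, Tor Lattimore, and Andreas Krause. Information directed sampling for linear partial monitoring. In *COLT*, 2020.

Anders Bredahl Kock, David Preinerstorfer, and Bezirgen Veliyev. Functional sequential treatment allocation. *Journal of the American Statistical Association*, 117, 2022.

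Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18, 1990.

Elchanan Mossel. A quantitative Arrow theorem. *Probability Theory and Related Fields*, 154, 2012.

Eitan Muller and Mark A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 14, 1977.

Siddartha Ramamohan, Arun Rajkumar, and Shivani Agarwal. Dueling bandits: Beyond Condorcet winners to general tournament solutions. In *NeurIPS*, 2016.

Kevin W. S. Roberts. Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies*, 47, 1980.

Marzena Rostek. Quantile maximization in decision theory. *Review of Economic Studies*, 77, 2010.

Aadirupa Saha, Tomer Koren, and Yishay Mansour. Adversarial dueling bandits. In *ICML*, 2021.

Balázs Szörényi, Róbert Busa-Fekete, Paul Weng, and Eyke Hüllermeier. Qualitative multi-armed bandits: A quantile-based approach. In *ICML*, 2015.

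Liyuan Xu, Junya Honda, and Masashi Sugiyama. Dueling bandits with qualitative feedback. In *AAAI*, 2019.

## A DETAILED PROOFS

We use two published inequalities. The empirical CDF of $n$ independent samples has uniform error exceeding $u$ with probability at most $2e^{-2nu^2}$ (DKW–Massart; Massart, 1990). Also, for any policy, any two instances $H,H'$, and any $[0,1]$-valued function $Y$ of the history,
$$\sum_j\mathbb E_{H'}[N_j(T)]\,\mathrm{KL}(H'_j\|H_j)\ \ge\ \mathrm{kl}(\mathbb E_{H'}Y,\mathbb E_HY),\tag{3}$$
where $\mathrm{kl}$ is the Bernoulli divergence (Garivier et al., 2019, inequality (6)).

### A.1 Margins and elementary perturbations

**Clipping.** The set $\mathcal C$ is closed under pointwise maxima and minima. For $A\le A'$ and $B$ in $\mathcal C$,
$$\|\max\{B,A'\}-A'\|_\infty\le\|B-A\|_\infty,\qquad\|\min\{B,A\}-A\|_\infty\le\|B-A'\|_\infty.\tag{4}$$

**Mass transfer.** Given $A\in\mathcal C$, $x\in\mathbb R$ and $a\in[0,1]$, some $A'\in\mathcal C$ has $A'(x)=a$ and $\|A'-A\|_\infty\le|A(x)-a|$. If $a<A(x)$, take $\min\{A,a\}$ to the left of $x$ and $A-(A(x)-a)(1-U_x)$ to the right. The other case is symmetric.

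**Margins.** Let $W_i$ be the closed set of instances at which $i$ is optimal, and let $m_i(F)=\inf_{H\in W_i}d(F,H)$. This function is 1-Lipschitz and vanishes exactly on $W_i$. We often use that $\Delta_j\ge\lambda_i$ for $j\ne i$.

**Lemma A.1 (Margins).** *For an admissible objective, $c\,m_i\le\Delta_i\le m_i\le1$. Worsening arm $i$ alone cannot decrease $m_i$.*

*Proof.* While the lead is negative, each application of (A3) with radius $r$ raises it by at least $cr$. Thus $W_i$ is nonempty and $m_i\le\Delta_i/c+r$. Let $r\downarrow0$. The other inequalities follow from (A1) and $d\le1$.

Now let $F'$ be obtained from $F$ by worsening arm $i$, and take $H'\in W_i$. Replace $H'_i$ by $\min\{H'_i,F_i\}$. The resulting instance belongs to $W_i$ by (A2), and it is within $d(H',F')$ of $F$ by (4). □

### A.2 Proof of the upper bounds in Theorem 6.1

**CDF-UCB.** In this paragraph, sums and maxima over $n$ run through the powers of two up to $T$. Define
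$$Z=\max_{j,n}\big(\|\widehat F_{j,n}-F_j\|_\infty-b_n\big)_+.$$
DKW–Massart gives
$$\mathbb EZ\le K\sum_n\frac n{KT}\int_0^\infty2e^{-2nu^2}\,du=\frac1T\sum_n\sqrt{\frac{\pi n}2}\le\frac5{\sqrt T}.$$
With $e_M=\max_j(1-F_j(M))$, every arm satisfies
$$F_j-2b_{n_j}-Z\ \le\ \overline F^M_j\ \le\ F_j+Z+e_M .$$
Suppose arm $i$ is pulled, and take $M$ such that $i$ is optimal at $\overline F^M$. Worsen each rival $j$ to $\max\{\overline F^M_j,F_j\}$. In the resulting instance, arm $i$ has gap at most $\beta$. That instance is within $2b_{n_i}+Z+e_M$ of $F$. Letting $M\to\infty$ along such values gives
$$\Delta_i(F)\le\beta+2b_{n_i}+Z.$$

Arm $i$ is pulled at most $n$ times while $n_i=n$. Rounds with $n_i\le T/K$ therefore contribute total bonus at most
$$K\sum_{n\le T/K}nb_n=O\big(\sqrt{KT\log K}\big).$$
Since $b_n$ is decreasing, each remaining round contributes $O(\sqrt{K\log K/T})$. Initialization costs at most $K\le\sqrt{KT}$. Summing proves the first bound.

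**Explore-then-commit.** Pull each arm $n=\lceil(T/K)^{2/3}(\log K)^{1/3}\rceil$ times, stopping if the horizon is reached. Then commit to an arm optimal at $\widehat F=(\widehat F_{j,n})_j$. Its gap is at most $d(\widehat F,F)$, whose expectation is $O(\sqrt{\log K/n})$ by DKW–Massart and a union bound. The regret is at most $Kn+O(T\sqrt{\log K/n})$, which proves the second bound. □

### A.3 Proof of the lower bound in Theorem 6.1

Put $R=\mathcal R_T+1\ge1$ and fix a policy with expected regret at most $R$ on every instance. Define
$$\theta=\frac{27R^{3/4}}{c^2\sqrt T},\qquad\varepsilon=\frac{4R}T,\qquad r=\frac{2\varepsilon}c,\qquad g=\frac{c^2\theta}2 .$$
The desired bound is equivalent to $\beta\le2K\theta$. As $\beta\le1$, we may assume $\theta\le1$. Since $R/T\le R^{3/2}/T=c^4\theta^2/729$, we then have $\varepsilon\le c\theta/2$ and $r\le1$.

**Lemma A.2 (One undetectable step).** *Let $H,H'$ differ only in arm $k\ne i$. If $\lambda_i(H)\ge\varepsilon$, $\Delta_k(H')\ge g$, and $\mathrm{KL}(H'_k\|H_k)\le g/(2R)$, then $\lambda_i(H')>-\varepsilon$.*

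*Proof.* Suppose otherwise, and let $Y=N_i(T)/T$. The regret bound gives $\mathbb E_HY\ge3/4$, $\mathbb E_{H'}Y\le1/4$, and $\mathbb E_{H'}N_k(T)\le R/g$. The left side of (3) is then at most $1/2$, while the right side is at least $\frac12\log3>1/2$. □

**Lemma A.3 (Worsening one rival).** *If $\lambda_i(F)\ge c\theta$ and $F'$ is obtained by worsening one arm $k\ne i$, then $m_i(F')\le c\theta/2$.*

*Proof.* Let $F^s=(1-s)F+sF'$ for $s\in[0,1]$. Lemma A.1 gives $m_k(F^s)\ge m_k(F)\ge c\theta$. Hence
$$\Delta_k(H)\ge g\quad\text{whenever }d(H,F^s)\le c\theta/2\text{ for some }s.\tag{5}$$

**Transporting a step.** We need to reproduce a step along this segment at instances that lie off it. Let $P=(F_k+F'_k)/2$. The increments of $F_k$ and $F'_k$ are at most twice those of $P$. There are therefore continuous nondecreasing maps $\psi_0,\psi_1$ of $[0,1]$ onto itself with
$$F_k=\psi_0\circ P,\qquad F'_k=\psi_1\circ P,\qquad\psi_0(u)+\psi_1(u)=2u.$$
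Put $\psi_s=(1-s)\psi_0+s\psi_1$, which is an increasing bijection for $0<s<1$. For such $s$ and for $t\in[s,1]$, let $\Phi_{s,t}$ replace an instance's $k$th CDF $A$ by $\psi_t\circ\psi_s^{-1}\circ A$. Let $\Phi_{1,1}$ be the identity.

Then $\Phi_{s,t}F^s=F^t$ and $\Phi_{t,u}\Phi_{s,t}=\Phi_{s,u}$. Every increment of $\psi_t$ is at most $t/s$ times the corresponding increment of $\psi_s$, so $\Phi_{s,t}$ is $(1/s)$-Lipschitz in $d$.

Write $B=\psi_s^{-1}\circ A$. The CDF $A$ and its image are mixtures of the same two CDFs, $\psi_0\circ B$ and $\psi_1\circ B$, with weights $s$ and $t$ on the second. Data processing gives, for every $A\in\mathcal C$,
$$\mathrm{KL}(\psi_t\circ\psi_s^{-1}\circ A\,\|\,A)\le\mathrm{kl}(t,s)\le\frac{(t-s)^2}{s(1-s)}.\tag{6}$$

**Choosing the steps.** Set
$$J=\Big\lceil\sqrt{80R/g}\Big\rceil,\qquad\omega=\frac\pi{2J},\qquad s_n=\sin^2(n\omega),\qquad n_0=\Big\lceil\frac{J\sqrt{c\theta}}3\Big\rceil .$$
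For $1\le n<J$, we have $\sin((2n+1)\omega)\le\sin(2n\omega)+\sin\omega\le2\sin(2n\omega)$. Therefore
$$\frac{(s_{n+1}-s_n)^2}{s_n(1-s_n)}=\frac{4\sin^2\omega\,\sin^2((2n+1)\omega)}{\sin^2(2n\omega)}\le16\omega^2\le\frac{40}{J^2}\le\frac g{2R}.\tag{7}$$
Since $J\sqrt{c\theta}>12$, we have $n_0\le5J\sqrt{c\theta}/12<J$ and $s_{n_0}\le(n_0\omega)^2\le c\theta/2$. Using $s_n\ge n^2/J^2$ and $J\le14\sqrt R/(c\sqrt\theta)$, we also obtain
$$\sum_{n=n_0+1}^J\frac r{s_n}\le\frac{rJ^2}{n_0}\le\frac{3rJ}{\sqrt{c\theta}}\le\frac{336R^{3/2}}{c^{5/2}\theta T}=\frac{336}{729}c^{3/2}\theta\le\frac{c\theta}2.\tag{8}$$

**Restoring the lead.** We construct instances $H^{n_0},\dots,H^J$, each with $\lambda_i\ge\varepsilon$. Start from $H^{n_0}=F^{s_{n_0}}$, whose lead is at least $c\theta-s_{n_0}\ge\varepsilon$. At stage $n>n_0$, put $\widetilde H^n=\Phi_{s_{n-1},s_n}H^{n-1}$. We will choose $H^n$ within $r$ of $\widetilde H^n$.

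Assume this has been done at all earlier stages. The sequence
$$\Phi_{s_l,s_n}H^l,\qquad l=n_0,\dots,n-1,$$
starts at $F^{s_n}$ and ends at $\widetilde H^n$. Its terms with indices $l-1$ and $l$ are the images of $\widetilde H^l$ and $H^l$ under $\Phi_{s_l,s_n}$, so they are within $r/s_l$ of each other. By (8), $d(\widetilde H^n,F^{s_n})\le c\theta/2$.

By (5)–(7), Lemma A.2 applies to $H^{n-1}$ and $\widetilde H^n$, giving $\lambda_i(\widetilde H^n)>-\varepsilon$. Condition (A3) now supplies $H^n$ within $r$ of $\widetilde H^n$ with $\lambda_i(H^n)\ge-\varepsilon+cr=\varepsilon$. This completes the induction.

At $n=J$, adding the final term $r=r/s_J$ to the same sum gives $d(H^J,F')\le c\theta/2$. Since $H^J\in W_i$, the lemma follows. □

To finish, let $F$ be arbitrary and let $F'$ worsen one rival $k$ of arm $i$. By (A3), some $H$ with $d(H,F)\le m_i(F)+3\theta/2$ has $\lambda_i(H)\ge c\theta$. Replace $H_k$ by $\max\{H_k,F'_k\}$ to obtain $H'$. By (4) and Lemma A.3,
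$$m_i(F')\le d(F',H')+m_i(H')\le m_i(F)+2\theta.$$
Starting in $W_i$ and worsening the rivals one at a time gives $\beta\le2(K-1)\theta$. □

### A.4 Proof of Theorem 6.2

The main step is the following lemma.

**Lemma A.4 (Recovering the levels).** *Under the assumptions of Theorem 6.2, suppose $\beta\le\bar\beta$ and $0<\bar\beta\le c^3/20$. Then some $\tau\in[c/2,1-c/2]^K$ has $\ell(\tau)\le10\bar\beta/c^2$.*

*Proof.* Put $\zeta=2\bar\beta/c\le c^2/10$ and $\sigma=5\zeta/c\le c/2$. Write $F\preceq_iF'$ if $F'_i\le F_i$ and $F'_j\ge F_j$ for all $j\ne i$. By (A2) and the definition of $\beta$,
$$F\in W_i,\ F\preceq_iF'\quad\Longrightarrow\quad\Delta_i(F')\le\bar\beta.\tag{9}$$
If $F\preceq_iF'$ and $H\in W_i$, clipping gives $H'\succeq_iH$ with $d(H',F')\le d(H,F)$. Thus (9) and Lemma A.1 yield
$$F\preceq_iF'\quad\Longrightarrow\quad m_i(F')\le m_i(F)+\zeta/2.\tag{10}$$

For distinct arms $i,j$, define
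$$D_i(F)=\min_{l\ne i}m_l(F),\qquad v_{ij}(A,B)=\inf\{m_j(H):H_i=A,\ H_j=B\}.$$
The second quantity measures how firmly the law $A$ on arm $i$ prevents the law $B$ on arm $j$ from winning. Both quantities are 1-Lipschitz, and $D_i\ge\lambda_i$. Both are invariant under a common increasing bijection, since such a map is an isometry preserving each $W_l$.

**Step 1: a victory determines pairwise comparisons.** We claim that
$$v_{ij}(A,B)\ge D_i(F)-\zeta\quad\text{whenever }A\le F_i,\ B\ge F_j.\tag{11}$$
Take $H$ with $H_i=A$ and $H_j=B$. Let $E$ agree with $H$ on these two arms, and set $E_l=\max\{F_l,H_l\}$ on the others. Then $F\preceq_iE$ and $H\preceq_jE$. By (10) for arm $j$, it suffices to show that $m_j(E)\ge D_i(F)-\zeta/2$.

Suppose otherwise. Apply (A3), with radius slightly larger than $\zeta/2$, at a nearly closest point of $W_j$ to $E$. This gives $E'$ with $d(E',E)<D_i(F)$ and $\lambda_j(E')>c\zeta/2=\bar\beta$. Clipping gives $F'\preceq_iE'$ with $d(F',F)\le d(E',E)<D_i(F)$. No rival of $i$ is optimal at $F'$, so $F'\in W_i$. Now (9) contradicts $\Delta_i(E')\ge\lambda_j(E')>\bar\beta$.

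**Step 2: nearly separated laws.** For all $A,B\in\mathcal C$ and $x\in\mathbb R$,
$$v_{ij}(A,B)\ge c-\zeta-\max\{A(x),1-B(x)\}.\tag{12}$$
Indeed, (A3) with radius one at a point of $W_i$ gives an instance with $D_i\ge c$. Fix $y>0$. Approximating by compactly supported laws and rescaling gives an instance $F$, supported in $[x-y,x+y]$, with $D_i(F)\ge c-y$.

The CDFs $\min\{A,F_i\}$ and $\max\{B,F_j\}$ are within $A(x+y)$ of $A$ and within $1-B(x-y)$ of $B$, respectively. Apply (11) to them and let $y\downarrow0$.

**Step 3: approximate transitivity.** For distinct $i,j,k$ and all $A,B,P\in\mathcal C$,
$$v_{ij}(A,B)\ge\min\{v_{ik}(A,P),\,v_{kj}(P,B),\,c-\zeta\}-\zeta.\tag{13}$$
To see this, assign $A,B,P$ to arms $i,j,k$ and $U_{-M-1}$ to every other arm. Then $m_k\ge v_{ik}(A,P)$ and $m_j\ge v_{kj}(P,B)$. By (12), each remaining rival of $i$ has margin at least $c-\zeta-A(-M)$. Apply (11) and let $M\to\infty$.

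For $a,b\in[0,1]$, define
$$V_{ij}(a,b)=\inf\{v_{ij}(A,B):A(x)\le a,\ B(x)\ge b\text{ for some }x\}.$$
Inequality (12) gives $V_{ij}(0,1)\ge c-\zeta$. We also have
$$V_{ij}(a,b)\ge\min\{V_{ik}(a,1),\,V_{kj}(0,b),\,c-\zeta\}-\zeta.\tag{14}$$
For this, suppose $A(x)\le a$ and $B(x)\ge b$, and take $P$ uniform on $[x-y,x+y]$. Mass transfer gives
$$v_{ik}(A,P)\ge V_{ik}(a,1)-(A(x+y)-a)_+,\qquad v_{kj}(P,B)\ge V_{kj}(0,b)-(b-B(x-y))_+.$$
Apply (13) and let $y\downarrow0$.

**Step 4: defining the level of arm $i$.** Fix $i$ and choose any $k\ne i$. For $a\in[0,1]$, consider the instance
$$F^a_i=aU_0+(1-a)U_2,\qquad F^a_k=U_1,\qquad F^a_l=U_{-1}\quad(l\ne i,k).$$
By (12), only $i$ and $k$ can be optimal. Applying (12) at $x=2$ and at $x=1$ gives
$$m_k(F^a)\ge c-\zeta-a,\qquad m_i(F^a)\ge c-\zeta-(1-a).$$
The sets $\{a:F^a\in W_i\}$ and $\{a:F^a\in W_k\}$ are closed, cover $[0,1]$, and contain $0$ and $1$ respectively. They therefore share a point, which we call $\tau_i$. The last display shows that $c-\zeta\le\tau_i\le1-c+\zeta$. In particular, $\tau_i\in[c/2,1-c/2]$ and $\tau_i\pm\sigma\in(0,1)$.

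**Step 5: the level applies against every arm.** We show that, for every $j\ne i$,
$$V_{ij}(\tau_i-\sigma,1)\ge c\sigma-3\zeta,\qquad V_{ji}(0,\tau_i+\sigma)\ge c\sigma-3\zeta.\tag{15}$$
First take $j\notin\{i,k\}$, which is possible because $K\ge3$. Use (A3) to obtain $H$ within $\sigma$ of $F^{\tau_i}$ with $\lambda_i(H)\ge c\sigma$. By (11) and this distance bound,
$$v_{ik}(H_i,H_k)\ge c\sigma-\zeta,\qquad H_i(1)\ge\tau_i-\sigma,\qquad H_k(1)\le\sigma.$$

Let $A(x)\le\tau_i-\sigma$ and $B(x)=1$. By continuity of $v$, we may assume that $A$ and $H_i$ are strictly increasing. Indeed, we can mix them, with vanishing weight, with strictly increasing CDFs that take the value $\tau_i-\sigma$ at $x$ and at $1$, respectively.

Then $h=H_i^{-1}\circ A$ is an increasing bijection of $\mathbb R$ with $h(x)\le1$. Put $P=H_k\circ h$. Invariance gives $v_{ik}(A,P)\ge c\sigma-\zeta$. Since $P(x)\le\sigma$, inequality (12) gives
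$$v_{kj}(P,B)\ge c-\zeta-\sigma\ge c\sigma-\zeta.$$
By (13), $V_{ij}(\tau_i-\sigma,1)\ge c\sigma-2\zeta$.

For the second inequality, break the same tie in favor of $k$. This gives a new $H$ with
$$v_{ki}(H_k,H_i)\ge c\sigma-\zeta,\qquad H_i(2)\le\tau_i+\sigma,\qquad H_k(2)\ge1-\sigma.$$
Let $A(x)\ge\tau_i+\sigma$ and $B(x)=0$. The same construction now has $h(x)\ge2$ and $P(x)\ge1-\sigma$. Both $v_{jk}(B,P)$ and $v_{ki}(P,A)$ are at least $c\sigma-\zeta$. By (13), $V_{ji}(0,\tau_i+\sigma)\ge c\sigma-2\zeta$.

It remains to treat arm $k$ itself. Apply (14) with $j$ as the intermediate arm, using the two bounds just proved and $V_{jk}(0,1),V_{kj}(0,1)\ge c-\zeta$. This loses one further $\zeta$ and completes (15).

**Step 6: conclusion.** Perform Steps 4 and 5 for every arm. For any $i\ne j$, applying (14) through a third arm gives
$$V_{ij}(\tau_i-\sigma,\tau_j+\sigma)\ge c\sigma-4\zeta=\zeta>0.$$
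Suppose $i\in Q_\tau(F)$, with witness $x$. Mass transfer gives $H$ within $\sigma$ of $F$ such that $H_i(x)\le\tau_i-\sigma$ and $H_j(x)\ge\tau_j+\sigma$ for every $j\ne i$. All rivals have positive margin at $H$, so $H\in W_i$. Hence $\Delta_i(F)\le\sigma=10\bar\beta/c^2$. □

**The two inequalities.** If $\beta<c^3/20$, let $\bar\beta\downarrow\beta$ in Lemma A.4 to obtain $\delta\le10\beta/c^2$. Otherwise $\delta\le1\le20\beta/c^3$.

Conversely, we show that $\beta\le2\ell(\tau)/c$ for every $\tau$. This is trivial if $\ell(\tau)\ge c$, so take $\ell(\tau)/c<r\le1$. Let $F\in W_i$, and let $F'$ worsen the rivals of $i$. Some $H$ within $r$ of $F$ has $\lambda_i(H)>\ell(\tau)$, which forces $Q_\tau(H)=\{i\}$. Replacing each rival's CDF by $\max\{H_j,F'_j\}$ keeps $i$ in $Q_\tau$ and gives an instance within $r$ of $F'$. Thus $\Delta_i(F')\le\ell(\tau)+r$. Let $r\downarrow\ell(\tau)/c$.

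**The case $\beta=0$.** A quantile objective has $\delta=0$, hence $\beta=0$. Conversely, suppose $\beta=0$. Mass transfer and (A1) show that $\ell$ is 1-Lipschitz in the maximum norm. Lemma A.4 and compactness therefore give $\tau\in(0,1)^K$ with $\ell(\tau)=0$, so every member of $Q_\tau(F)$ is optimal.

If $i$ is optimal at $F$, (A3) gives $F^n\to F$ with $i$ uniquely optimal at each $F^n$. Then $i\in Q_\tau(F^n)$, with witnesses $x_n$. These are bounded, because $F^n\to F$ uniformly, $F^n_i(x_n)\le\tau_i<1$, and $F^n_j(x_n)\ge\tau_j>0$ for $j\ne i$. Any limit point witnesses $i\in Q_\tau(F)$. □

### A.5 Proof of Corollaries 6.3 and 6.4

**Corollary 6.3.** Theorems 6.1 and 6.2 give everything except the $\Omega(\sqrt T)$ bound for a quantile objective. Let $u=u_0/\sqrt T$, where $u_0>0$ is a small constant depending on $\tau$. For $i\in\{1,2\}$, define
$$F^{(i)}_j=a_jU_{-1}+(1-a_j)U_0,\qquad a_i=\tau_i-u,\qquad a_j=\tau_j+u\quad(j\ne i).$$
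At every instance at distance less than $u$ from $F^{(i)}$, we have $Q_\tau=\{i\}$. By Lemma A.1, every rival has gap at least $cu$ at $F^{(i)}$.

Each arm's KL divergence between the two instances is $O(u^2)$, so the left side of (3) is at most $1/2$ for small $u_0$. As in Lemma A.2, no policy has regret at most $cuT/4$ on both instances.

**Corollary 6.4.** Consider a quantile objective with levels $\tau$. Choose strictly increasing CDFs with $F_j(0)=\tau_j$. All arms are optimal, and they remain so if arm 1 is improved only on $(0,\infty)$. The objective is therefore not strictly monotone.

Next, relabel so that $\tau_1\le\tau_2$. For small $u>0$, take
$$F_1=(\tau_1+u)U_1+(1-\tau_1-u)U_3,\qquad F_2=(\tau_2-u)U_0+(1-\tau_2+u)U_2,$$
and give every other arm the law $U_{-1}$. Then $p_{21}=(\tau_1+u)(1-\tau_2+u)<1/2$, since $\tau_1(1-\tau_2)\le1/4$. Arm 1 is thus the Condorcet winner. However, $F_1(x)\le\tau_1$ requires $x<2$, while $F_2(x)\ge\tau_2$ requires $x>2$. Hence $1\notin Q_\tau(F)$, and the objective is not Condorcet-consistent.

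Corollary 6.3 now applies. Appendix B.1 verifies the hypotheses for (1). □

## B FAMILIES OF OBJECTIVES

### B.1 Population-relative and tournament scores

The scores in (1) are invariant under common increasing bijections. Integration by parts gives
$$\Big|\int f\,d(A-B)\Big|\le(\sup f-\inf f)\,\|A-B\|_\infty$$
for bounded continuous monotone $f$. It follows that all three scores are Lipschitz, so they satisfy (A1) after rescaling.

To verify (A3), we *promote* arm $i$ by setting $F'_i=F_i\cdot(1-r+rU_M)$ for large $M$. This improvement has size at most $r$, and $p'_{ij}\to p_{ij}+r(1-p_{ij})$ as $M\to\infty$.

**Weighted nonlinear ranks.** Let $0<L_0\le\phi'\le L_1$, $w=\min_jw_j$, and $G=\sum_jw_jF_j$. For $\xi$ uniform on $(0,1)$,
$$\mu_i=\mathbb E\,\phi\Big(w_i\xi+\sum_{l\ne i}w_lF_l(F_i^{-1}(\xi))\Big).$$
Improving arm $i$ raises every summand indexed by $l$, and it lowers $G$. Hence, for $j\ne i$,
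$$\mu'_j\le\mu_j,\qquad\mu'_i-\mu_i\ge L_0w(p'_{ij}-p_{ij})=L_0w\int(F_i-F'_i)\,dF_j.$$
This proves (A2) and strict monotonicity.

For (A3), put $Y=G(X_i)-G(X_j)$. Then $\mathbb E|Y|\ge w\,\mathbb E|F_i(X_i)-F_i(X_j)|\ge w/4$ and $\mathbb EY_-\le1-p_{ij}$. Therefore
$$\mu_i-\mu_j\ge L_0\mathbb EY_+-L_1\mathbb EY_-\ge\frac{L_0w}4-2L_1(1-p_{ij}).$$
For each rival $j$, either $\mu_i-\mu_j\ge L_0w/8$ already, or $1-p_{ij}\ge L_0w/(16L_1)$. In the latter case, promotion with large $M$ increases $\mu_i-\mu_j$ by at least $rL_0^2w^2/(32L_1)$. The two cases give (A3).

**Probability of being best.** Improving arm $i$ cannot lower $\mu_i$. It cannot raise $\mu_j=\int\prod_{l\ne j}F_l\,dF_j$ for $j\ne i$, and it strictly lowers this score under the conditions of strict monotonicity. Under promotion, $\mu_i-\mu_j$ tends to $(1-r)(\mu_i-\mu_j)+r$, which gives (A3).

**Worst pairwise win probability.** Improving arm $i$ cannot lower its score or raise a rival's score, so (A2) holds. If $\mu_i>1/2$, every rival has score below $1/2$, which gives Condorcet consistency. Under promotion, $\mu_i$ tends to $(1-r)\mu_i+r$. This is a gain of at least $r/2$ when $\mu_i\le1/2$, and it gives a lead of at least $r/2$ otherwise. Thus (A3) holds.

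### B.2 Admissible quantile objectives

Given $\tau$, let $\kappa=\min_j\min\{\tau_j,1-\tau_j\}$ and define
$$f_i(x)=\min\Big\{\tau_i-F_i(x),\ \min_{j\ne i}\big(F_j(x)-\tau_j\big)\Big\},\qquad\nu_i=\sup_xf_i(x),\qquad\mu_i=\tfrac12\min\{\nu_i,0\}.$$
The continuous function $f_i$ has negative limits at $\pm\infty$, so $\nu_i\ge0$ exactly when $i\in Q_\tau(F)$. These are the optimal arms. Ordinal invariance, (A1) and (A2) follow directly.

For $i\ne j$ and $x\le y$, we have $f_i(x)+f_j(y)\le F_j(x)-F_j(y)\le0$. The case $y\le x$ is symmetric. Thus $\nu_i+\nu_j\le0$, and hence $\lambda_i\ge\nu_i/2$. Also, $\min\{\lambda_i,0\}=\mu_i$.

Choose $x$ with $f_i(x)\ge\nu_i-r\kappa/2$. Mix arm $i$ with $U_x$ and each rival with $U_{x-1}$, using weight $r$. The new instance has $\nu'_i\ge(1-r)\nu_i+r\kappa/2$. This proves (A3) with $c=\kappa/4$.

### B.3 Proof of Proposition 6.5

**(a)** Let $F\in W_i$, and let $F'$ worsen the only rival $j$. By (A3), there are instances $H$ arbitrarily close to $F$ at which $j$ is suboptimal. By (A2), $j$ stays suboptimal when $H_j$ is replaced by $\max\{H_j,F'_j\}$. These instances belong to $W_i$ and approach $F'$ by (4), so $F'\in W_i$.

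**(b)** Each score is monotone, $\frac12$-Lipschitz, and depends only on its own arm. This gives (A1), (A2) and $\beta=0$. Mix arm $i$ with $U_M$ and its rivals with $U_{-M}$, using weight $r$. As $M\to\infty$, its lead tends to $(1-r)\lambda_i+r/2$, which gives (A3).

**(c)** Define
$$\mu_i=-\frac14\ \max_{\emptyset\ne S\subseteq[K]\setminus\{i\}}\ \min_{j\in S,\ l\notin S}\Big(p_{jl}-\frac12\Big)_+.$$
Draw an edge $l\to j$ when $p_{lj}\ge1/2$. An arm has score zero exactly when it can reach every arm. Such an arm exists because every pair is joined in at least one direction. Ordinal invariance, Condorcet consistency and (A2) follow from the formula. Condition (A1) holds because $p_{jl}$ is 2-Lipschitz.

Let $a_n=1/n+\sqrt{\log(2KT^2)/(2n)}$, and now let $n_j$ denote the current pull count. After one pull per arm, compute $\widehat p_{lj}$ from the interpolated empirical CDFs. Draw an optimistic edge $l\to j$ when $\widehat p_{lj}+a_{n_l}+a_{n_j}\ge1/2$. Pull a least-sampled arm among those that reach every arm in this graph.

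With probability at least $1-1/T$, we have $\|\widehat F_{j,n}-F_j\|_\infty\le a_n$ for all $j$ and all $n\le T$. On this event, $|\widehat p_{lj}-p_{lj}|\le a_{n_l}+a_{n_j}$, so every true edge is an optimistic edge.

Suppose the selected arm $i$ has positive gap, attained by a set $S$. Any optimal arm $i^\star$ lies in $S$, so an optimistic path from $i$ to $i^\star$ contains an edge $l\to j$ entering $S$. Both endpoints reach $i^\star$, and hence every arm. Therefore $n_l,n_j\ge n_i$, and
$$4\Delta_i\le p_{jl}-\tfrac12\le2a_{n_l}+2a_{n_j}\le4a_{n_i}.$$
Summing over pulls gives $O(\sqrt{KT\log T})$. Initialization and the failure event add at most $K+1$. □
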